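# How Unequal Can the Urns Be? Sharp Thresholds for Cycling in an Urn Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Posch (1994) showed that two players who learn from urns of equal size cycle with positive probability in a nondegenerate 2×2 game without a strict Nash equilibrium. We determine how far the sizes may differ. Let the urns hold $C_An^\nu$ and $C_Bn^\nu(\log n)^p$ balls in round $n$, where $p>0$. For $1/2<\nu<1$ cycling has positive probability if $p\le3$, while for $p>3$ the play almost surely freezes at a pure profile. For $\nu=1$ the critical exponent is $3/2$. Up to this value cycling occurs with positive probability from an open set of initial states in any sufficiently late starting round. Above it the process converges from almost every initial state. Freezing is not confined to 2×2 games. In every finite game with positive payoffs and no ties, Arthur's learners with pairwise different exponents in $(0,1)$ almost surely repeat one pure profile from some round on.

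*Journal of Economic Literature Classification Number: C73*

## 1 Introduction

A mixed Nash equilibrium is a demanding prediction. Each player must randomize so as to leave the other indifferent, although nothing in his own payoffs tells him how. It is therefore natural to ask what simple learning rules do in games that have no other equilibrium.

Posch (1994) answered this for an urn scheme of Arthur (1993), in which players observe only their own actions and payoffs. In a 2×2 game without a strict equilibrium, the strategies circle the mixed equilibrium forever with positive probability. After each round he rescales both urns to the same size, and he presents this step as a technical convenience.

Later work showed that the size of the urns matters. If they grow slowly, the process can be trapped at a pure profile that is not an equilibrium (Posch, 1997; Hopkins and Posch, 2005; for a single learner see Lamberton et al., 2004). These traps are shown to have positive probability, which leaves room for cycling. Urns that are not rescaled at all were studied by Beggs (2005) and by Hopkins and Posch (2005).

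Another line of research lets the players learn at different speeds. Using the two-timescale method of Borkar (1997), Leslie and Collins (2003) showed that this can make a smooth best response rule converge in games where it otherwise cycles. Daskalakis et al. (2020) obtained a guarantee for the slower of two policy gradient learners in zero-sum games. Hadiji and Sachs (2026) study optimistic exponential weights with unequal constant steps. These rules use smoothing, forced exploration or optimism, none of which is present in the urn scheme.

In this paper we ask how far Posch's cycling theorem extends to urns of different sizes. It extends to certain unbounded size ratios, and the cycles then take a new form. The player with the larger urn converges to his equilibrium strategy, while his opponent swings between nearly pure strategies. But the ratio may grow only like a power of $\log n$, and we find the exact power. A larger power of $\log n$ already excludes cycling in a finite game of any given size, provided the game has no ties and the urns grow sublinearly in the sense of Section 3.

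Section 2 describes the urn model and a measure that it never increases. Section 3 introduces the games and the urn sizes. Sections 4 and 5 contain the results on convergence and on cycling, and Section 6 combines them. The longer proofs are in the appendix.

## 2 The Urn Model and an Excessive Measure

Players $i=1,\dots,k$ have finite action sets $S_i$ with at least two elements, and payoffs $g_i(s)\in[g_-,g_+]$, where $g_->0$. Let $Q$ be the set of completely mixed strategy profiles. Its dimension is
$$d=\sum_i(|S_i|-1).$$

In round $n$ the urn of player $i$ holds $N_n^i>0$ balls, in proportions $x_n^i$. The numbers $N_n^i$ are deterministic. The players independently draw actions $s_n^i$ from their urns. Each adds as many balls of the drawn type as he receives units of payoff, and then rescales his urn to size $N_{n+1}^i$. Thus
$$x_{n+1}^i(a)=\frac{N_n^i\,x_n^i(a)+g_i(s_n)\mathbf 1\{s_n^i=a\}}{N_n^i+g_i(s_n)}.\tag{1}$$
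Arthur's normalization is $N_n=Cn^\nu$, and Posch (1994) takes $N_n^i=n$.

The process starts in a round $n_0\ge2$ from a state $x\in Q$, and $P_x$ denotes its law. We write $\mathbf F_n$ for the history before the draws of round $n$, $E_n$ for expectation given $\mathbf F_n$, and $\Delta Z_n=Z_{n+1}-Z_n$.

On the simplex of player $i$ consider the measure $m_i(dx)=dx/\prod_a x(a)$, and put $m=m_1\otimes\dots\otimes m_k$. For any fixed action $b$, the measure $m_i$ is Lebesgue measure in the coordinates $\log(x(a)/x(b))$, $a\neq b$.

The replicator equation for asymmetric games preserves $m$ (Eshel and Akin, 1983; Hofbauer, 1996). Cheung and Piliouras (2019) use volume in such coordinates to study multiplicative weights. Our starting point is that the random process (1) satisfies a corresponding inequality with no error term, however large its steps are.

**Proposition 1.** *For every game, all urn sizes, every $n\ge n_0$ and every Borel set $B\subseteq Q$,*
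$$\int_Q P_x(x_n\in B)\,m(dx)\le m(B).$$
*Consequently, for any Borel sets $B_n$,*
$$\int_Q P_x(x_n\in B_n\text{ for all large }n)\,m(dx)\le\liminf_{n\to\infty}m(B_n).\tag{2}$$

*Proof.* Weighting $m$ by the probability of drawing the profile $s$ gives
$$m_s:=\Big(\prod_i x^i(s^i)\Big)m=\bigotimes_i\prod_{a\ne s^i}\frac{dx^i(a)}{x^i(a)}.$$
When $s$ is drawn, (1) multiplies each coordinate $x^i(a)$, $a\ne s^i$, by a constant. It therefore maps $m_s$ to the restriction of $m_s$ to a subset of $Q$. Since $\sum_s m_s=m$, one step of the process maps $m$ to a measure that is at most $m$. Induction gives the first claim, and Fatou's lemma gives (2). □

## 3 The Games and the Sizes of the Urns

A game has *no ties* if $g_i(a,s^{-i})\ne g_i(b,s^{-i})$ for all $i$, all $s^{-i}$ and all $a\ne b$. For 2×2 games this is Posch's nondegeneracy assumption.

We call a 2×2 game *cyclic* if it has no ties and no strict Nash equilibrium. Its players are called $A$ and $B$, and $x_n^A,x_n^B$ are their probabilities of action I. The unique equilibrium $\theta=(\theta^A,\theta^B)$ is interior. After relabelling the actions, the expected advantage of action I over action II is
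$$\alpha(x^B-\theta^B)\ \text{ for }A,\qquad-\beta(x^A-\theta^A)\ \text{ for }B,\qquad\alpha,\beta>0.$$
We use the coordinates
$$u=\log\frac{x^A(1-\theta^A)}{(1-x^A)\theta^A},\qquad v=\log\frac{x^B(1-\theta^B)}{(1-x^B)\theta^B},$$
in which $m=du\,dv$. The ratio of the urn sizes is $r_n=N_n^B/N_n^A$.

As in Posch (1994), a path *cycles* if its accumulated angle around $\theta$ tends to $+\infty$ or $-\infty$ with increments tending to zero. A player *freezes* if he plays the same action from some round on. The play freezes if all players do.

A sequence $(N_n)$ is called *sublinear* if it is nondecreasing and there are $K,\epsilon>0$ such that, for all $n\ge n_0$,
$$N_{2n}\le KN_n,\qquad K^{-1}n^\epsilon\le N_n\le Kn^{1-\epsilon}.$$
Examples are $Cn^\nu(\log n)^p$ with $0<\nu<1$ and $p\ge0$.

## 4 Convergence Results

**Theorem 1.** *Consider a finite game with no ties, and assume*
$$\frac{N_n^{i+1}}{N_n^i(\log n)^{2d-1}}\to\infty,\qquad i=1,\dots,k-1.\tag{3}$$

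*(a) If all urn sizes are sublinear, then from every initial state the play a.s. freezes.*

*(b) Suppose the first $k-1$ sizes are sublinear and $N_n^k=Cn$. Then for Lebesgue almost every initial strategy of player $k$, and all initial strategies of the others, a.s. the first $k-1$ players freeze and $x_n^k$ converges to a pure strategy.*

Part (a) covers Arthur's normalizations $C_in^{\nu_i}$ whenever the exponents $\nu_i\in(0,1)$ are pairwise different. For these normalizations, persistent oscillation in a game with no ties thus requires two exponents to coincide exactly. If the game has no pure equilibrium, the theorem says that the players a.s. settle on a profile that is not an equilibrium.

For 2×2 games, condition (3) reads $r_n/(\log n)^3\to\infty$. The exponent can be explained as follows. An action whose probability falls below $n^{-2}$ is unlikely ever to be drawn again. So if $A$ keeps both actions, then $u_n=O(\log n)$. Since $B$ moves slowly, $A$ can remain in this range only if he is nearly indifferent, which suggests $|v_n|=O(\sqrt{\log n/r_n})$. These two restrictions leave an area of order $\sqrt{(\log n)^3/r_n}$. By Proposition 1 the process cannot be compressed into sets of vanishing area.

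On Posch's linear scale a smaller ratio suffices.

**Theorem 2.** *Consider a cyclic game with $N_n^A=Cn$ and $r_n/(\log n)^{3/2}\to\infty$. For Lebesgue almost every initial state, a.s. $x_n^B$ converges and $x_n^A$ converges to $0$ or $1$.*

## 5 Cycling

Posch's argument rests on an invariant of motion of the mean differential equation. When $r_n\to\infty$ this equation depends on time. We replace the invariant by a quantity that is conserved up to summable errors. The idea is that of an adiabatic invariant in mechanics (Arnold, 1989).

Let $N_n^A=Cn^\nu$ with $1/2<\nu\le1$, and assume:

a. $r_n$ is nondecreasing and tends to infinity;

b. $r_n=O((\log n)^3)$;

c. the sequence $n^\nu(r_{n+1}^{2/3}-r_n^{2/3})$ has bounded variation.

Put
$$h_n=\frac{\alpha}{N_n^A},\qquad w_n=\Big(\frac{\alpha r_n}{\beta}\Big)^{1/3},\qquad\omega_n=\frac{w_{n+1}^2-w_n^2}{2h_n}.$$
By (a) and (c), $\omega_n$ has a finite limit $\omega\ge0$. We rescale the state, preserving area, to
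$$(U_n,V_n)=(u_n/w_n,\ w_nv_n).$$
With $\sigma=\theta^B(1-\theta^B)$ and $F_0(U)=\max\{(1-\theta^A)U,\,-\theta^AU\}$, define
$$\Gamma(U,V)=F_0(U)+\tfrac12\sigma V^2-\omega UV.$$
Let $\mathcal C$ be the event that the path cycles and that the limit set of $(U_n,V_n)$ is a closed curve surrounding the origin on which $\Gamma$ is a positive constant.

**Theorem 3.** *Consider a cyclic game with $N_n^A=Cn^\nu$, $1/2<\nu\le1$, and assume (a)–(c). For every sufficiently late starting round there is a nonempty open set of initial states with $P_x(\mathcal C)\ge1/2$. If $\sum_n1/N_n^B=\infty$, then $P_x(\mathcal C)>0$ for every starting round and every initial state.*

On $\mathcal C$ we have
$$\liminf x_n^A=0,\qquad\limsup x_n^A=1,\qquad0<\limsup\,r_n^{1/3}\,|x_n^B-\theta^B|<\infty.\tag{4}$$
So exactly one of the two players learns his equilibrium strategy.

## 6 Classification of the Dynamics

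Let $r_n$ be a constant multiple of $(\log n)^p$ with $p>0$, and put $q=2p/3$. The function $t^\nu(\log^q(t+1)-\log^qt)$ equals $qt^{\nu-1}(\log t)^{q-1}$ plus a remainder whose derivative is $O(t^{\nu-3}\log^qt)$. Hence (c) holds if $\nu<1$, and also if $\nu=1$ and $p\le3/2$. Theorems 1–3 now give our main result.

**Theorem 4.** *Consider a cyclic game with $N_n^A=C_An^\nu$ and $N_n^B=C_Bn^\nu(\log n)^p$, where $p>0$.*

*(i) Let $1/2<\nu<1$. From every initial state, the process cycles with positive probability if $p\le3$, and a.s. freezes if $p>3$.*

*(ii) Let $\nu=1$. If $p\le1$, the process cycles with positive probability from every initial state. If $1<p\le3/2$, it does so from a nonempty open set of initial states in every sufficiently late starting round. If $p>3/2$, it converges a.s. from almost every initial state, whatever the starting round.*

The critical exponents depend neither on the payoffs nor on $C_A,C_B$. For $\nu=1$ and $1<p\le3/2$ the steps of player $B$ are summable, and yet with positive probability his limit is exactly $\theta^B$.

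The exponent $3/2$ has a deterministic relative. For $\nu=1$, large oscillations formally obey $u''+t^{-p}\operatorname{sign}u=0$, up to constants, in the time $t=\log n$. For equations of this Emden–Fowler type, the corresponding borderline for oscillating solutions is classical, as is the use of energy functions with a cross term (see Wong, 1975).

At the critical exponent $p=3$, (4) shows that $B$ approaches equilibrium at the rate $1/\log n$. No choice of sublinear urns does better.

**Theorem 5.** *Consider a cyclic game with any two sublinear urn sizes. From every initial state, a.s.*
$$\limsup_{n\to\infty}\ (\log n)\,|x_n^B-\theta^B|>0.$$
*In Theorem 4(i) with $p=3$, this upper limit is finite with positive probability.*

We have shown that the exponent $2d-1$ in (3) is optimal only for 2×2 games. We also leave open whether the exceptional sets of initial states in Theorems 1(b) and 2 are empty.

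## 7 Appendix

In estimates, $c$ and $C$ denote positive constants that may change from line to line. We use Lévy's zero-one law: $P(E\mid\mathbf F_n)\to\mathbf 1_E$ a.s. for every event $E$ determined by the path (Williams, 1991).

For a sublinear sequence put
$$\Pi_{n,j}=\prod_{l=n}^{j-1}(1+g_-/N_l)^{-1}.$$
Since $N_l\le Kl^{1-\epsilon}$,
$$\Pi_{n,j}\le e^{-c(j^\epsilon-n^\epsilon)},\qquad\sum_{j\ge n}\Pi_{n,j}\le Cn^{1-\epsilon}.\tag{5}$$

**Lemma 1.** *Let $N^i$ be sublinear. Almost surely, every action $a$ that player $i$ plays infinitely often satisfies $x_n^i(a)\ge n^{-2}$ for all large $n$.*

*Proof.* Given $\mathbf F_n$, the probability that $a$ is next played in round $j\ge n$ is at most $x_n^i(a)\Pi_{n,j}$. By (5), the probability that $x_n^i(a)<n^{-2}$ and $a$ is played in some round $j\ge n$ is at most $Cn^{-1-\epsilon}$. Apply the Borel–Cantelli lemma. □

A *subgame* is a product $S'=\prod_iS_i'$ of nonempty sets $S_i'\subseteq S_i$. Write $P'_{x'}$ for the law of (1) in the subgame, started at a state $x'$ that is completely mixed on $S'$. The next lemma follows the classical comparison of initial states in contracting learning models (see Norman, 1972).

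**Lemma 2.** *Start the game at $x$ and the subgame at $x'$, both in round $n_1$. Suppose that for each player either $N^i$ is sublinear, or $S_i'=S_i$ and $x'^i=x^i$. Then there is $L<\infty$ such that $P_x(E)\le LP'_{x'}(E)$ for every measurable set $E$ of action sequences with values in $S'$.*

*Proof.* Fix an action sequence in $S'$. It gives the same payoffs in both processes, so a player of the second kind has the same strategies in both. For a sublinear player, with realized payoffs $g_j$, (1) gives
$$x_n(a)=R_n\big(x(a)+W_n(a)\big),\qquad x'_n(a)=R_n\big(x'(a)+W_n(a)\big),\tag{6}$$
where
$$R_n=\prod_{j=n_1}^{n-1}(1+g_j/N_j)^{-1}\le\Pi_{n_1,n},\qquad W_n(a)=\sum_{n_1\le j<n,\ s_j^i=a}\frac{g_j}{N_jR_j}.$$
At the first play of $a$, the ratio $x_n(a)/x'_n(a)$ is at most $1/x'(a)$. At a later play, with the preceding play of $a$ in round $j$, it is at most $1+1/W_n(a)\le1+N_j\Pi_{n_1,j}/g_-$. So this player's contribution to the likelihood ratio of any initial segment is at most
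$$\prod_{a\in S_i'}\frac1{x'(a)}\cdot\exp\Big(\sum_{j\ge n_1}N_j\Pi_{n_1,j}/g_-\Big).$$
This is finite by (5) and does not depend on the sequence. The inequality follows for cylinder sets, and then for all $E$ by the monotone class theorem. □

Let $\pi_n(a)$ be the expected payoff of player 1 from action $a$ against the others' strategies in round $n$. Put $\Lambda_n=\max_a\pi_n(a)-\min_a\pi_n(a)$.

**Lemma 3.** *Assume (3) and let $N^1$ be sublinear. The case $k=1$ is allowed. On the event that player 1 plays all his actions infinitely often, a.s. $\Lambda_n=o((\log n)^{1-d})$.*

*Proof.* We omit the index of player 1 and put $\gamma_j=1/N_j$. Fix $\zeta>0$, let $n$ be large, and write $\ell=\log n$. Suppose that all coordinates of $x_n$ are at least $n^{-2}$ and that
$$\Lambda:=\Lambda_n\ge\zeta\ell^{1-d}.$$
We claim that, with conditional probability at least $1/2$, some coordinate of $x_j$ is below $j^{-2}$ in some round $j>n$.

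Let $T=L\ell^d/\zeta$, where the constant $L$ is chosen below. Let $n'$ be the first round with $\sum_{j=n}^{n'-1}\gamma_j\ge T$. For large $n$, sublinearity gives $n'\le2n$, so $\gamma_n/K\le\gamma_j\le\gamma_n$ for $n\le j\le n'$. By (3), the other players' strategies change during these rounds by $o(T\ell^{1-2d})=o(\Lambda)$. Hence
$$\pi_j(\cdot)=\pi_n(\cdot)+o(\Lambda),\qquad\gamma_j=o(\Lambda),\qquad n\le j\le n'.$$
These estimates are deterministic and uniform in the state.

Let $a$ be a best and $b$ a worst action in round $n$. Put
$$\kappa=\frac{g_+^2\gamma_n}{\Lambda},\qquad q_j=\frac{x_j(a)}{x_j(a)+\kappa},\qquad\bar\pi_j=\sum_ex_j(e)\pi_j(e).$$
If $g$ is the realized payoff, then for every action $e$ and every $t\ge0$,
$$\Delta\log(x_j(e)+t)=\log\Big(1+\gamma_jg\,\frac{\mathbf 1\{s_j^1=e\}+t}{x_j(e)+t}\Big)-\log(1+\gamma_jg).$$
We use $z-z^2/2\le\log(1+z)\le z/\sqrt{1+z}$ for $z\ge0$. Taking $t=0$ gives
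$$E_j\Delta\log x_j(e)\le\gamma_j\Big(\frac{\pi_j(e)}{\sqrt{1+g_-\gamma_j/x_j(e)}}-\bar\pi_j\Big)+C\gamma_j^2.\tag{7}$$
Taking $t=\kappa$ gives
$$\begin{aligned}E_j\Delta\log(x_j(a)+\kappa)&\ge\gamma_jq_j(\pi_j(a)-\bar\pi_j)-\frac{\gamma_j^2g_+^2q_j}{2\kappa}-C\gamma_j^2\\&\ge\gamma_jq_j\big(\pi_j(a)-\bar\pi_j-\Lambda/2\big)-C\gamma_j^2.\end{aligned}$$
Thus $Y_j=\log x_j(b)-\log(x_j(a)+\kappa)$ satisfies
$$\begin{aligned}\gamma_j^{-1}E_j\Delta Y_j&\le-q_j(\pi_j(a)-\pi_j(b))-(1-q_j)(\bar\pi_j-\pi_j(b))+q_j\Lambda/2+o(\Lambda)\\&\le-q_j\Lambda/2+o(\Lambda).\end{aligned}\tag{8}$$

This bound is weak when the best action is very rare. In that case we use $\log x_j(a)$. Choose $M$ such that
$$1+g_-Mt\ge(1+2t/g_-)^2(1+t)^2\qquad\text{for }0\le t\le g_+.$$
For large $n$ we have $\pi_j(a)\le\bar\pi_j+2\Lambda\le\bar\pi_j(1+2\Lambda/g_-)$. There are two cases.

- If $x_j(a)\le\gamma_j/(M\Lambda)$, then (7) gives
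$$\gamma_j^{-1}E_j\Delta\log x_j(a)\le\frac{\bar\pi_j}{1+\Lambda}-\bar\pi_j+o(\Lambda)\le-\frac{g_-\Lambda}{1+g_+}+o(\Lambda).$$
- Otherwise $q_j\ge q_*:=1/(1+MKg_+^2)$, and (7) gives $\gamma_j^{-1}E_j\Delta\log x_j(a)\le\Lambda+o(\Lambda)$.

Put $\Psi_j=Y_j+\frac{q_*}4\log x_j(a)$. In both cases, (8) shows that for large $n$
$$E_j\Delta\Psi_j\le-c_1\gamma_j\Lambda,\qquad n\le j<n',$$
where $c_1>0$ does not depend on $L$.

Let $\tau$ be the minimum of $n'$ and the first round $j\ge n$ in which some coordinate of $x_j$ is below $j^{-2}$. For large $n$ we have $\kappa\le1$, and all coordinates are at least $1/(8n^2)$ up to and including round $\tau$. Hence $|\Psi_j|\le C_1\ell$ for $n\le j\le\tau$, with an absolute constant $C_1$. Optional stopping gives
$$c_1\Lambda T\,P(\tau=n'\mid\mathbf F_n)\le2C_1\ell.$$
Since $\Lambda T\ge L\ell$, the choice $L=4C_1/c_1$ proves the claim.

Now let $E$ be the event that all coordinates of $x_j$ are at least $j^{-2}$ for every $j\ge n_1$. For large $n$, the claim gives $P(E\mid\mathbf F_n)\le1/2$ whenever $\Lambda_n\ge\zeta(\log n)^{1-d}$. By Lévy's law, a.s. on $E$ this happens only finitely often. Take the union over $n_1$, use Lemma 1, and let $\zeta\downarrow0$ along a sequence. □

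**Lemma 4.** *Let $D$ be a multilinear function on a product of simplices of total dimension $d$, nonzero at every vertex. Fix $K_0>0$, and let $Q_n$ be the set where all coordinates are at least $n^{-K_0}$. There are $t_0\in(0,1]$ and $C$ such that*
$$m\big(Q_n\cap\{|D|\le t\}\big)\le Ct(\log n)^{d-1}\qquad\text{for }n\ge2,\ 1/n\le t\le t_0.$$

*Proof.* Put $\ell=\log n$. In logarithmic coordinates $Q_n$ lies in a cube of side $2K_0\ell$. All measures below are restricted to the relevant factors of $Q_n$.

We use induction on the number of simplices. If there are none, $D$ is a nonzero constant and the set is empty for small $t$. Otherwise write
$$D=\sum_ay(a)D_a(z),$$
where $y$ ranges over the last simplex, of dimension $d_1\ge1$, and $z$ over the others, of total dimension $d_2$. Put $\mu(z)=\min_a|D_a(z)|$. By induction, $m(\mu\le s)\le Cs\ell^{d_2-1}$ for $1/n\le s\le t_1$, with some $t_1\in(0,1]$. For all $s$ we also have $m(\mu\le s)\le C\ell^{d_2}$.

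Let $1/n\le t\le t_1/2$. The points with $\mu(z)\le2t$ contribute at most $Ct\ell^{d-1}$.

Fix $z$ with $\mu(z)>2t$, and write $D=D_+-D_-$ by separating the positive and negative terms of the sum. Then $D_++D_-\ge\mu(z)$. So $|D|\le t$ implies that both parts are positive and that
$$|\log(D_+/D_-)|\le4t/\mu(z).$$
Multiply all $y(a)$ with $D_a(z)>0$ by $e^\lambda$ and renormalize. This adds $\lambda$ to $\log(D_+/D_-)$. In logarithmic coordinates it is a translation by $\lambda$ times one of finitely many nonzero vectors. By Fubini's theorem, the admissible $y$ have measure at most $C\ell^{d_1-1}t/\mu(z)$. Finally,
$$\int_{\mu>2t}\frac{dm}{\mu}\le\int_{2t}^\infty\frac{m(\mu\le s)}{s^2}\,ds\le C\ell^{d_2-1}\log\frac1t+C\ell^{d_2}\le C\ell^{d_2}.$$
So these points also contribute at most $Ct\ell^{d-1}$. □

**Proof of Theorem 1.** (a) Let $S'$ be a subgame with more than one profile. Let $E(S')$ be the set of action sequences in $S'$ in which every player $i$ uses every action of $S_i'$ infinitely often. If the play does not freeze, then $(s_n)_{n\ge n_1}\in E(S')$ for some $S'$ and $n_1$. By the Markov property and Lemma 2, it suffices to find, for each $S'$ and $n_1$, one state $x'$ with $P'_{x'}(E(S'))=0$.

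Discard the players with a single action in $S'$. The remaining game has no ties and dimension $d'\le d$, and it satisfies (3) with $d'$ in place of $d$. Let $D$ be the difference between the expected payoffs of two actions of its first player. Then $D$ is multilinear and nonzero at every vertex.

Take $K_0=2$ and a small $\zeta>0$. By Lemmas 1 and 3, a.s. on $E(S')$ the state eventually lies in
$$B_n=Q_n\cap\{|D|\le\zeta(\log n)^{1-d'}\}.$$
By Lemma 4, $m(B_n)\le C\zeta$ for large $n$, with $C$ independent of $\zeta$. Applying (2) in the subgame gives
$$\int P'_{x'}(E(S'))\,m(dx')\le C\zeta.$$
Letting $\zeta\downarrow0$, we see that almost every $x'$ has the required property.

(b) Use only subgames with $S_k'=S_k$, and drop the requirement on player $k$ from the definition of $E(S')$. If $N_n^k=Cn$ and $K_0>\max(2,g_+/C)$, then (1) shows that all coordinates of $x_n^k$ exceed $n^{-K_0}$ for large $n$.

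Suppose some player $i<k$ has at least two actions in $S'$. The argument above gives $P'_{x'}(E(S'))=0$ for almost every $x'$. By Fubini's theorem and Lemma 2, $P_x(E(S'))=0$ for the process started in round $n_1$, provided $x^k$ avoids a null set. Now $x_{n_1}^k$ is the image of $x_{n_0}^k$ under one of finitely many injective affine maps, which do not depend on the initial state. Hence for almost every $x_{n_0}^k$ the first $k-1$ players a.s. freeze.

By Lemma 2 it remains to consider player $k$ alone, facing fixed distinct payoffs $g(a)$. Put $c_n(a)=g(a)/(N_n^k+g(a))$. For a nondecreasing function $\varphi$, the bounded process $\sum_ax_n(a)\varphi(g(a))$ has conditional mean increment
$$\tfrac12\sum_{a,b}x_n(a)x_n(b)\big(\varphi(g(a))-\varphi(g(b))\big)\big(c_n(a)-c_n(b)\big)\ge0.$$
So it converges a.s., and these mean increments are a.s. summable. Indicator functions $\varphi$ show that $x_n$ converges. The identity function shows that $\sum_nx_n(a)x_n(b)/n<\infty$ for $a\ne b$. Hence the limit is pure. □

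**Proof of Theorem 2.** Write $x_n=x_n^A$ and $y_n=x_n^B$. By assumption,
$$t_n:=g_+\sum_{j\ge n}1/N_j^B=o\big((\log n)^{-1/2}\big).$$
So $y_n$ has a limit $y_\infty$, and $|y_n-y_\infty|\le t_n$. By (1),
$$E_nx_{n+1}=x_n(1+\lambda_n),\qquad\lambda_n=(1-x_n)\Big(\frac{\alpha(y_n-\theta^B)}{N_n^A}+O(n^{-2})\Big).$$
The martingale part of $x_n$ converges, since its increments are $O(1/n)$. If $y_\infty\ne\theta^B$, the drift eventually has one sign, apart from a summable error. As $x_n$ is bounded, it then converges and $\sum_nx_n(1-x_n)/n<\infty$. Its limit is therefore $0$ or $1$.

On $\Omega_0=\{y_\infty=\theta^B\}$ we have $|\lambda_j|\le\bar\lambda_j:=C(t_j/j+j^{-2})$ for all $j$. Note that
$$\bar\lambda_j=o(1/j),\qquad\sum_{j\le n}\bar\lambda_j=o\big(\sqrt{\log n}\big).$$
For a large $n$ consider the nonnegative martingale
$$M_j=x_j\Big/\prod_{l=n}^{j-1}(1+\lambda_l),\qquad j\ge n.$$
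The event $Z=\Omega_0\cap\{\lim_jM_j=0\}$ does not depend on $n$. Stop $M$ at the first $j$ with $|\lambda_j|>\bar\lambda_j$, which never occurs on $\Omega_0$. The increments of the stopped martingale are at most $Cj^{-1}(j/n)^{1/4}$ in absolute value, so its total conditional variance is at most $C/n$. Chebyshev's inequality gives
$$P(Z\mid\mathbf F_n)\le C/(nx_n^2).$$
By Lévy's law, $x_n\to0$ a.s. on $Z$. On $\Omega_0\setminus Z$ we a.s. have $\log x_n=o(\sqrt{\log n})$. The same argument applies to $1-x_n$.

Hence, a.s. on the event that $x_n$ tends neither to $0$ nor to $1$, we eventually have $|u_n|\le\sqrt{\log n}$ and $|y_n-\theta^B|\le t_n$. This set of states has measure $O(t_n\sqrt{\log n})\to0$, and (2) completes the proof. □

**Proof of Theorem 3.** Write $\xi(u)=x^A-\theta^A$ and $\eta(v)=x^B-\theta^B$, and put $F(u)=\int_0^u\xi$ and $G(v)=\int_0^v\eta$. The functions $F,G$ have bounded first and second derivatives. Moreover, for all $u$ and for small $v$,
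$$\begin{gathered}F(u)=F_0(u)+O(1),\qquad u\xi(u)=F_0(u)+O(1),\\\eta(v)=\sigma v+O(v^2),\qquad G(v)=\tfrac12\sigma v^2+O(|v|^3).\end{gathered}\tag{9}$$

Using (b), choose $\delta>0$ so small that $\delta w_n\le(\nu-\frac12)\log n$ for large $n$ and $4\omega\delta\le\min(\theta^A,1-\theta^A)$. Let $\|(U,V)\|=\max(|U|,|V|)$, and call $\{\|(U,V)\|\le\delta\}$ the box. In the box $|\omega UV|\le F_0(U)/4$. Hence both $\Gamma$ and its radial derivative
$$\Gamma^*(U,V):=\frac{d}{dt}\Gamma(tU,tV)\Big|_{t=1}=F_0(U)+\sigma V^2-2\omega UV$$
are positive there, except at the origin. Choose $c_0>0$ such that $\Gamma>2c_0$ for $\delta/2\le\|(U,V)\|\le\delta$. For each level in $(0,2c_0]$, the level set of $\Gamma$ in the box is a closed curve that meets every ray from the origin once.

*Step 1: increments in the box.* If $A$ receives the payoff $g$, then $\Delta u_n$ equals
$$\log\Big(1+\frac{g}{N_n^Ax_n^A}\Big)\quad\text{or}\quad-\log\Big(1+\frac{g}{N_n^A(1-x_n^A)}\Big),$$
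according to whether he played I or II. The same holds for $B$. In the box, $x_n^A(1-x_n^A)\ge cn^{1/2-\nu}$ and $x_n^B$ is bounded away from $0$ and $1$. Therefore $|\Delta u_n|+|\Delta v_n|=O(n^{-1/2})$, and
$$\begin{gathered}E_n\Delta u_n=h_n\eta(v_n)+O(n^{-\nu-1/2}),\qquad E_n\Delta v_n=-\frac{h_n\xi(u_n)}{w_n^3}+O(n^{-\nu-1/2}),\\E_n\big[(\Delta u_n)^2+(\Delta v_n)^2\big]=O(n^{-\nu-1/2}).\end{gathered}\tag{10}$$
Also $\Delta w_n=h_n\omega_n/w_n+O(h_n^2)$. In particular, the steps of $(U_n,V_n)$ from the box tend to zero uniformly.

Fix $\chi\in(1,\nu+\frac12)$ and put $\rho_n=n^{-\chi}+|\Delta\omega_n|$. This sequence is summable by (c). Any power of $\log n$ times $n^{-\nu-1/2}$ or $h_n^2$ is $O(\rho_n)$.

*Step 2: the approximate invariant.* Define
$$J_n(u,v)=\frac{F(u)}{w_n}+w_n^2G(v)-\omega_nuv.$$
By (9), $J_n(u,v)=\Gamma(u/w_n,w_nv)+o(1)$ uniformly in the box. At a fixed point of the box,
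$$J_{n+1}(u,v)-J_n(u,v)=h_n\omega_n\Big(2G(v)-\frac{F(u)}{w_n^3}\Big)+O(\rho_n).$$
The gradient of $J_{n+1}$ is $(\xi/w_{n+1}-\omega_{n+1}v,\ w_{n+1}^2\eta-\omega_{n+1}u)$. By Taylor's theorem and (10), the change of state contributes, in conditional mean,
$$h_n\xi\eta\Big(\frac1{w_{n+1}}-\frac{w_{n+1}^2}{w_n^3}\Big)+h_n\omega_n\Big(\frac{u\xi}{w_n^3}-v\eta\Big)+O(\rho_n).$$
The first term is $O(h_n^2)$. Adding the two contributions, we find for $I_n=J_n(u_n,v_n)$ that
$$E_n\Delta I_n=h_n\omega_n\Big(\frac{u\xi-F}{w_n^3}+2G-v\eta\Big)+O(\rho_n)=O\Big(\frac{h_n\omega_n}{w_n^3}+\rho_n\Big).$$
Here we used (9) and $|v_n|\le\delta/w_n$. The bound is summable, because
$$0\le\frac{h_n\omega_n}{w_n^3}\le C\Big(\frac1{w_n}-\frac1{w_{n+1}}\Big).$$
By (10), the conditional variance of $\Delta I_n$ is $O(\rho_n)$.

Start in a late round $n_1$, with $(U_{n_1},V_{n_1})$ in the open set
$$W=\{\|(U,V)\|<\delta/2,\ |\Gamma-c_0|<c_0/4\}.$$
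Let $\tau$ be the first round in which $(U_n,V_n)$ lies outside
$$W'=\{\|(U,V)\|\le\delta/2,\ |\Gamma-c_0|\le c_0/2\}.$$
If $n_1$ is large, the process is still in the box in round $\tau$, and $|J_n-\Gamma|\le c_0/16$ in the box for $n\ge n_1$. The stopped process $I_{n\wedge\tau}$ converges a.s. By Doob's inequality, for large $n_1$,
$$P\Big(\sup_n|I_{n\wedge\tau}-I_{n_1}|\le c_0/8\Big)\ge\tfrac12.$$
On this event $|\Gamma(U_n,V_n)-c_0|<c_0/2$ for all $n\le\tau$. By the choice of $c_0$, this also gives $\|(U_n,V_n)\|<\delta/2$, so $\tau=\infty$. Thus $P(\tau=\infty)\ge1/2$, and a.s. on $\{\tau=\infty\}$ the sequence $\Gamma(U_n,V_n)$ has a limit in $[c_0/2,3c_0/2]$.

*Step 3: rotation.* By Step 1,
$$E_n\Delta U_n=\frac{h_n}{w_n^2}(w_n\eta-\omega_nU_n)+O(\rho_n),\qquad E_n\Delta V_n=\frac{h_n}{w_n^2}(-\xi+\omega_nV_n)+O(\rho_n),$$
and the conditional second moments are $O(\rho_n)$. Let $\phi_n$ be the accumulated polar angle of $(U_n,V_n)$. The set $W'$ is compact and does not contain the origin. For large $n<\tau$, Taylor's theorem and (9) give
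$$E_n\Delta\phi_n=-\frac{h_n}{w_n^2}\,\frac{\Gamma^*(U_n,V_n)+o(1)}{U_n^2+V_n^2}+O(\rho_n)\le-c\frac{h_n}{w_n^2}+C\rho_n.$$
The conditional variance is $O(\rho_n)$, so the martingale part of $\phi_{n\wedge\tau}$ converges.

Since $\omega_n$ is bounded, $w_n^2\le C(1+\sum_{j<n}h_j)$. Together with $\sum h_n=\infty$ this implies $\sum h_n/w_n^2=\infty$. Hence a.s. on $\{\tau=\infty\}$ we have $\phi_n\to-\infty$ and $\Delta\phi_n\to0$. The limit set of $(U_n,V_n)$ is then a whole level curve.

The vector $(x_n^A,x_n^B)-\theta$ lies in the same quadrant as $(U_n,V_n)$. Its length is at least $c/w_n$ and its steps are $O(n^{-\nu})$. So its accumulated angle has vanishing increments and stays within a bounded distance of $\phi_n$. This proves $P_x(\mathcal C)\ge1/2$ for starting points in $W$.

*Step 4: reaching $W$.* Assume $\sum1/N_n^B=\infty$. We use the steering rule from Lemma 6 of Posch (1994), together with an error estimate. The set $W$ contains $(0,\sqrt{2c_0/\sigma})$. For large $n_1$, take as target the state that corresponds to this point in round $n_1$. These targets lie in a fixed compact subset of $Q$.

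Let each player choose I when his coordinate is at most its target, and II otherwise. In round $j$ he moves in the direction of the target by an amount between $c/N_j$ and $g_+/N_j$. Since $N_{2j}/N_j=O((\log j)^3)$, there is $j_0$ such that
$$\sum_{l=j+1}^{2j}c/N_l>g_+/N_j\qquad\text{for }j\ge j_0.$$
So a crossing of the target in a round $j\ge j_0$ is followed by another by round $2j$. Since $\sum1/N_j=\infty$, a first crossing after $j_0$ occurs before some round that does not depend on $n_1$.

For large $n_1$, the last crossing before $n_1$ therefore occurs in a round $j\ge n_1/2$. The distance from the target in round $n_1$ is then $O(n_1^{-\nu})$, and so $(U_{n_1},V_{n_1})\in W$. This finite action sequence has positive probability, and the Markov property completes the proof. □

**Proof of Theorem 5.** Let $E$ be the event that $(\log n)|x_n^B-\theta^B|\to0$. By (5) and (6), $E$ is a set of action sequences that does not depend on the initial state.

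If $B$ freezes, then $x_n^B$ tends to $0$ or $1$, and $E$ fails. The event that $A$ freezes and $B$ does not has probability zero. This follows from the proof of Theorem 1(a): only one player remains in the relevant subgame, so (3) is not needed.

Thus a.s. on $E$ all actions are played infinitely often. By Lemma 1, for every $\zeta>0$ we then eventually have
$$|u_n|\le3\log n,\qquad|v_n|\le\zeta/\log n.$$
This rectangle has measure $12\zeta$. By (2), $P_x(E)=0$ for almost every $x$, and by Lemma 2 for every $x$. The last assertion of the theorem follows from Theorem 3 and (4). □
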